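# The Sample Cost of Continuous Feedback in Certifying Planar Discrete-Time Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time Control Barrier Function (CBF) can be certified by fixing a continuous control law and testing the closed loop on samples, with a density set by its Lipschitz constant. We study how many samples this test needs to certify invariance when the law and all test parameters are chosen optimally. We consider planar systems whose Lipschitz constant, domain size and inverse safety margin are at most $k$, and assume that some continuous law attains the margin. The worst-case number of samples is polynomial in $k$ for one input. It is exponential in a power of $k$ for control-affine systems with two or more inputs. For general systems with two inputs it is finite, but no computable function bounds it. In the last case it is also undecidable whether a valid CBF can be certified at all, even for piecewise affine dynamics and a fixed square safe set.

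## I. Introduction

The safety of a constrained system can be established through a control invariant set, and CBFs describe such sets as sublevel sets. In discrete time, a candidate CBF is often learned together with a control law and verified afterwards. Mulagaleti and Del Prete [1] proposed a Lipschitz-based test for this purpose, which samples more sparsely in the interior of the set than near its boundary. All of their sampling radii depend on the Lipschitz constant of the closed loop. Since the designer chooses the control law, it is natural to ask how expensive the test is under the best choice.

Several lines of work bear on this question. Instance-dependent sample bounds are known for certifying the optimum of a *given* Lipschitz function [2], [3]. Lipschitz selections have been studied in depth when the admissible values form convex sets [4], but the safe inputs of a discrete-time CBF need not form a convex set. Topological obstructions to continuous safe feedback were derived for continuous-time systems in [5], [6]. They give necessary conditions for existence, rather than bounds on the law. In topology, extending a continuous map is undecidable for targets with an unsolvable word problem, and for maps from four-dimensional complexes to the sphere [7]. Neither mechanism is available in the plane. Indeed, extension into a fixed planar polyhedron reduces to equations in a free group, which are decidable [8].

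Our main contribution is to show that planar systems exhibit three growth regimes: polynomial, exponential and uncomputable. The proofs adapt ideas from two other areas. The exponential bounds use the redrawing argument of Schaefer and Štefankovič [9] and a doubling construction modeled on that of Kratochvíl and Matoušek [10], both developed for string graphs. The undecidability proof uses Mihailova's subgroup [11]. Its occurrence in braid groups is due to Makanina [12], and its use for orbit problems appears in [13]. The new step is to express such an orbit problem as the existence of a continuous feedback with only two states and two inputs. We finish by transferring this result to a fixed linear system with four states.

## II. Problem Statement

Consider a Lipschitz continuous system

$$x^+=\mathbf f(x,u),\qquad x\in\mathbb R^{n_x},\quad u\in U:=[-1,1]^{n_u}.$$

It is *control-affine* if $\mathbf f$ is affine in $u$. For a Lipschitz function $h$, write $S(b):=\{x:h(x)\le b\}$, and assume that $S(0)$ is nonempty and compact. A *control law* is a continuous map $u(\cdot)$ with values in $U$, and its closed loop is $f(x):=\mathbf f(x,u(x))$. Distances are Euclidean unless marked with $\infty$. The following definition records the deterministic test of [1].

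**Definition 1.** A *certificate* for $(\mathbf f,h)$ consists of

- a control law on $S(0)$;
- Lipschitz bounds $L_h>0$ for $h$ and $L_f>0$ for $f$ on $S(0)$;
- scalars $0\le\alpha\le\bar\alpha\le1$ and $\delta\ge0$, and levels $\min h=\gamma_0<\dots<\gamma_q=0$;
- finite $\epsilon_i$-nets $\mathcal D_i\subseteq C_i$ of the sets $C_i:=\{x:\gamma_{i-1}\le h(x)\le\gamma_i\}$,

such that, for $i=1,\dots,q$,

$$h(f(x))\le(1-\alpha)h(x)-\delta\quad\forall x\in\mathcal D_i,\qquad
\epsilon_i\le\frac{\delta+(\bar\alpha-\alpha)|\gamma_i|}{L_hL_f+(1-\bar\alpha)L_h}.\tag{1}$$

Its *size* is $\sum_i|\mathcal D_i|$. The least size of a certificate is denoted by $N(\mathbf f,h)$.

By [1, Prop. 2], a certificate implies $h(f(x))\le(1-\bar\alpha)h(x)$ on $S(0)$. In particular, $f(S(0))\subseteq S(0)$.

**Definition 2.** For an integer $k\ge2$, the class $\mathcal P(k)$ contains the pairs $(\mathbf f,h)$ such that $\mathbf f$ is $k$-Lipschitz, $h$ is $1$-Lipschitz, $S(1/k)\subseteq[-k,k]^{n_x}$, and some control law satisfies

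$$f(S(1/k))\subseteq S(-1/k).\tag{2}$$

These classes increase with $k$. No modulus of continuity is assumed for the law in (2).

**Problem 1.** Let $n_x=2$. Determine the growth of

$$N_{n_u}(k):=\sup_{(\mathbf f,h)\in\mathcal P(k)}N(\mathbf f,h),$$

and of the corresponding supremum $N^{\rm aff}_{n_u}(k)$ over control-affine systems.

**Theorem 1.** *Both suprema are finite for all $k$ and $n_u$. Moreover:*

1. *$k/4\le N_1(k)\le O(k^{10})$.*
2. *For fixed $n_u\ge2$, $\;2^{\Omega(k)}\le N^{\rm aff}_{n_u}(k)\le2^{O(k^{12})}$.*
3. *For fixed $n_u\ge2$, no computable function bounds $N_{n_u}$ from above.*

The upper bounds use $\bar\alpha=1$, so they concern invariance. The lower bounds hold for every choice of parameters in Definition 1. We begin by relating the size of a certificate to $L_f$.

**Proposition 1.** *(i) If $S(0)\subseteq[-\rho,\rho]^{n_x}$ contains a unit segment, then every certificate of size $N$ has $L_f\le2\rho N$.*

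*(ii) Let $(\mathbf f,h)\in\mathcal P(k)$ and $\Lambda\ge1$. If a $\Lambda$-Lipschitz law satisfies $h(f(x))\le-1/(2k)$ on $S(0)$, then $N(\mathbf f,h)=O((k^3\Lambda)^{n_x})$.*

*(iii) For fixed dimensions, $N(\mathbf f,h)$ is bounded on $\mathcal P(k)$.*

*Proof.* (i) Each point of $S(0)$ is within distance $\rho$ of the boundary of the cube, where $h\ge0$. Hence $h\ge-\rho L_h$. For a sample $x\in\mathcal D_i$, (1) gives

$$L_hL_f\epsilon_i\le\delta+(1-\alpha)|\gamma_i|\le-h(f(x))\le\rho L_h.$$

Thus $N$ balls of radius $\rho/L_f$ cover a unit segment.

(ii) Take $\alpha=\bar\alpha=q=L_h=1$, $\delta=1/(2k)$, $L_f=2k\Lambda$ and $\epsilon_1=1/(4k^2\Lambda)$. Select one point of $S(0)$ from each cube that meets it in a grid of side $\epsilon_1/\sqrt{n_x}$.

(iii) Restrict $x$ to $[-k,k]^{n_x}$. The pairs in $\mathcal P(k)$ are then uniformly bounded and equicontinuous, so $\mathcal P(k)$ contains a finite $1/(8k)$-net in the uniform norm. For each member $(\mathbf f',h')$ of the net, approximate the law in (2) by a Lipschitz law $u'$ such that $h'(\mathbf f'(x,u'(x)))\le-3/(4k)$ whenever $h'(x)\le1/k$. Every pair $(\mathbf f,h)$ within $1/(8k)$ of this member satisfies $h(\mathbf f(x,u'(x)))\le-1/(2k)$ on $S(0)$. Apply (ii) to these finitely many laws. ∎

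## III. Synthesis Problem

In this section, we replace the law in (2) by one whose Lipschitz constant is bounded explicitly.

### A. Single-input systems

**Proposition 2.** *If $n_u=1$, then $N(\mathbf f,h)=O(k^{5n_x})$ on $\mathcal P(k)$.*

*Proof.* Extend the law $u$ in (2) continuously to $\mathbb R^{n_x}$, with values in $U$. Let $\tilde u(x)$ be its average over the ball of radius $s=1/(2k^2)$ centered at $x$. Then $\tilde u$ is $(n_x/s)$-Lipschitz. For $x\in S(0)$ the ball lies in $S(1/k)$, and the intermediate value theorem gives a point $x'$ in it with $\tilde u(x)=u(x')$. Therefore

$$h(\mathbf f(x,\tilde u(x)))\le h(f(x'))+ks\le-1/(2k).$$

Proposition 1(ii) concludes the proof. ∎

For $\mathbf f(x,u)=(\tfrac12\sin kx_1,0)$ and $h(x)=\|x\|_\infty-1$, Proposition 1(i) gives $N(\mathbf f,h)\ge k/4$. This proves part 1 of Theorem 1.

### B. Planar control-affine systems

With two inputs, an average of nearby safe inputs can be unsafe. We will instead simplify the way the closed loop winds around the holes of the safe set, using the following result. Graphs are simple and have edges of unit length.

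**Proposition 3.** *Let $K$ be a union of at most $M$ squares of the planar unit grid, and let $\mathcal G$ be a graph with at most $M$ vertices. Assign a subgraph $\mathcal G_\sigma$ to each square $\sigma$. If a continuous map $\psi:K\to\mathcal G$ satisfies $\psi(\sigma)\subseteq\mathcal G_\sigma$ for all $\sigma$, then there is such a map that is $2^{O(M^2)}$-Lipschitz on every square.*

*Proof.* We may assume that $K$ is connected. For a side or corner $e$ of a square, put $\mathcal G_e:=\bigcap_{\sigma\supseteq e}\mathcal G_\sigma$. A *labeling* assigns to each corner $z$ a vertex of $\mathcal G_z$, and to each side $e$ an edge path in $\mathcal G_e$ joining the labels of its ends. The closed path around each square must be null-homotopic in $\mathcal G$. It then reduces to a point by canceling backtracks, so it is also null-homotopic in $\mathcal G_\sigma$.

The map $\psi$ yields a labeling: slide each $\psi(z)$ to a vertex of $\mathcal G_z$, and tighten the paths within $\mathcal G_e$. Conversely, a labeling with paths of length at most $\ell$ yields a map that is $O(\ell)$-Lipschitz on each square. To obtain it, lift the boundary path to the universal covering tree of its component of $\mathcal G_\sigma$, and cone it to one of its points along geodesics. It thus suffices to find a labeling with short paths.

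*Step 1: a system of few curves.* Take a labeling of least total length. Its paths have no backtracks. On each side, mark one point for each edge traversed by its path. In each square, cancellation pairs the marks by disjoint chords, none of which joins a side to itself. Each chord is labeled by an edge of $\mathcal G$. The pieces into which the chords cut the square are labeled by vertices, and the two pieces along a chord carry the two ends of its label. The chords join into disjoint *curves*, each of which is closed or ends on $\partial K$.

Call a piece *thin* if it lies between two chords joining the same pair of sides. There are six pairs of sides, and for each pair only the two outermost chords can border a piece that is not thin. Hence at most $12M$ curves border such a piece.

If all pieces along one side of a curve are thin, they form a band between that curve and a parallel one. Adjacent bands form stacks. A stack cannot close up cyclically, since its union would be open and closed in $K$ and contain no corner. If two bands in a stack had the same label, deleting the curves between them would shorten the labeling. So a maximal stack has at most $M+1$ curves, and its outermost curves border pieces that are not thin. There are therefore at most $12M(M+1)$ curves.

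*Step 2: redrawings preserve the labels.* Let $H$ be the plane graph formed by $\partial K$, the curves and all corners. Give each closed curve a vertex inside a square. While $H$ is disconnected, join vertices of two components by a polygonal path through a face, transverse to the sides. This face lies in $K$, because the complementary components of a compact connected planar set have connected boundaries. We obtain a connected plane graph with $n=O(M^2)$ edges not on $\partial K$, which we call *arcs*. Each face in $K$ inherits a vertex label.

A *redrawing* is a plane embedding of $H$ that is unchanged on $\partial K$ and near the vertices. We require that each arc cross only sides that it crossed originally, and do so transversally and finitely often. The facial walks of a connected plane graph are determined by the cyclic orders at its vertices. Hence the face labels carry over to any redrawing.

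Read the labels of the faces and curves of a redrawing along an interior side $e$. This gives a path with the original endpoints that uses only edges of the original path, so it lies in $\mathcal G_e$. Within each square, the curves pair mutually inverse edges without crossing, so the boundary path is null-homotopic. Every redrawing therefore gives a labeling.

*Step 3: a redrawing with few crossings.* We use the surgery of [9]. Take a redrawing with the fewest crossings, and suppose that an interior side $e$ is crossed at least $2^n$ times. Two prefixes of its crossing sequence have the same parity for every arc. Hence some nonempty block of $b$ consecutive crossings contains each arc an even number of times.

Surround this block by a small disk. After a homeomorphism of the plane, the disk is round, $e$ runs along its horizontal diameter, and the arcs meet it in vertical chords. Number the intersections of each arc with the circle, in order along the arc, as $1,\dots,4l$. The portions from $4i-2$ to $4i-1$ lie outside the disk and are pairwise disjoint over all arcs. Invert them in the circle and reflect them in the diameter. The results are disjoint paths inside the disk from $4i-3$ to $4i$. Substitute them for the original portions between those points.

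Only $b$ of the $2b$ points on the circle remain in use, so one semicircle contains at most $b/2$ of them. Detour $e$ along that semicircle, and restore its position by a homeomorphism supported near the disk. This gives a redrawing with fewer crossings, a contradiction.

Thus interior sides have paths of length below $2^n$. Boundary sides have paths of length $O(M^2)$ by Step 1. ∎

**Proposition 4.** *For $n_x=2$ and fixed $n_u$, every control-affine pair in $\mathcal P(k)$ has $N(\mathbf f,h)\le2^{O(k^{12})}$.*

*Proof.* Let $u$ and $f$ be as in (2), and use a grid of side $s=1/(20k^2)$. Let $K$ and $O$ be the unions of the closed squares meeting $S(0)$ and $S(-1/k)$, respectively. Both have at most $M=O(k^6)$ squares. Moreover, $K\subseteq S(1/k)$ and $f(K)\subseteq O$.

For each maximal vertical column $v$ of consecutive squares in $O$, let $Q_v$ be its open $s/3$-neighborhood in the $\infty$-norm. These sets are convex, no three intersect, and $h\le-1/k+2s$ on each. Let $\mathcal G$ be their intersection graph, and put $Q_c:=Q_v\cap Q_{v'}$ for an edge $c=vv'$. A partition of unity gives a continuous map $\nu:O\to\mathcal G$ such that $y\in Q_c$, where $c$ is the smallest vertex or edge containing $\nu(y)$.

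Let $\mathcal G_\sigma$ consist of the vertices and edges $c$ with $f(\sigma)\cap Q_c\ne\emptyset$. After rescaling, Proposition 3 applies to $\nu\circ f$ and gives a map $\psi$. Subdivide the grid by a factor $2^{O(M^2)}$, so that the image under $\psi$ of each small square has diameter below $1/2$. Each such image lies in the open star of a vertex.

For each node $z\in K$ of the fine grid, choose a coarse square $\sigma\ni z$ of $K$. Let $c$ be the smallest vertex or edge containing $\psi(z)$. Since $c\in\mathcal G_\sigma$, there is a point $z'\in\sigma$ with $f(z')\in Q_c$. Put $\tilde u(z):=u(z')$, put $\tilde u:=0$ at all other nodes, and interpolate bilinearly. This law is $2^{O(M^2)}$-Lipschitz.

Suppose that $x$ lies in a small square of $K$ whose image is in the open star of $v$. Its four corners $z$ satisfy $f(z')\in Q_v$ and $\|x-z'\|\le3s$. Since $\mathbf f$ is control-affine, $\mathbf f(x,\tilde u(x))$ is a convex combination of the points $\mathbf f(x,u(z'))$. It is therefore within $3ks$ of the convex set $Q_v$, and

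$$h(\mathbf f(x,\tilde u(x)))\le-1/k+2s+3ks\le-1/(2k).$$

Proposition 1(ii) concludes the proof. ∎

## IV. Verification Problem

We now construct systems for which every certificate is large. It suffices to take $n_u=2$, since further inputs can be left unused.

### A. Framework

A *grid set* is a finite union of closed cells of the planar integer grid. For such a set $A$, let $\chi_A(x):=\min\{1,4d_\infty(x,A)\}$.

Let $\theta:\mathbb R^2\to\mathbb R^2$ act on each coordinate by the continuous function that equals $j$ on $[j-\frac14,j+\frac14]$, $j\in\mathbb Z$, and is affine in between. This map is $2$-Lipschitz and maps each closed cell onto itself. It also satisfies

$$d_\infty(x,A)\le\tfrac14\ \Longrightarrow\ \theta(x)\in A.\tag{3}$$

Both constructions use a rectangle with $m\ge2$ holes:

$$B:=[0,3m]\times[3,6],\qquad D_j:=(3j-2,3j-1)\times(4,5),\qquad K:=B\setminus\bigcup_{j=1}^mD_j.$$

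Horizontal segments are traversed from left to right.

### B. An exponential lower bound

**Proposition 5.** *For each $m\ge2$, there is a planar control-affine pair in $\mathcal P(k)$, with $k=O(m)$, such that $N(\mathbf f,h)\ge(2^{m-1}-1)/(4k)$.*

*Proof.* Let $Z$ be the ladder formed by the sides of the unit squares in $[0,m]\times[0,1]$. Its fundamental group at $0$ is free on $a_1,\dots,a_m$, where $a_j$ runs along the bottom to the $j$th square, around it, and back. The part of $Z$ with $x_1\le j$ has fundamental group $F_j:=\langle a_1,\dots,a_j\rangle$.

Consider the equation

$$a_1(a_2c_1)(a_3c_2)\cdots(a_mc_{m-1})c_m=1,\qquad c_j:=y_ja_j^{-1}y_j^{-1},\quad y_j\in F_{j-1}.\tag{4}$$

Put $A_1=a_1$ and $A_j=A_{j-1}a_jc_{j-1}$, so that (4) reads $A_mc_m=1$. For $j\ge2$, the equality $A_jc_j=1$ means $A_{j-1}a_jc_{j-1}=y_ja_jy_j^{-1}$. By the normal form in $F_{j-1}*\langle a_j\rangle$, this holds exactly when $y_j=A_{j-1}=c_{j-1}^{-1}$. Induction shows that (4) has the unique solution

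$$y_1=1,\qquad y_j=y_{j-1}a_{j-1}y_{j-1}^{-1}.$$

The reduced length of $y_m$ is $2^{m-1}-1$.

Write (4) as $b_1c_1\cdots b_mc_m=1$, where each $b_j$ has at most two letters. On $\Gamma:=\partial K\cup Z$, define an $O(m)$-Lipschitz map $\phi:\Gamma\to Z$. It traces $b_j$ on $[3j-3,3j-2]\times\{3\}$, traces $a_j^{-1}$ on the top side of $D_j$, and equals $0$ elsewhere.

Cutting $K$ along the upward segments $T_j:=\{3j-2\}\times[3,4]$ gives a disk. Reading its boundary shows that $\phi|_{\partial K}$, together with loops of classes $y_j$ on the $T_j$, extends to a map $K\to Z$ exactly when the product in (4) is trivial.

Now define $\omega(x):=\min_j\{j+m\chi_{T_j}(x)\}$ and

$$\begin{aligned}
W(x,u)&:=\big(\tfrac12\omega(x)(u_1+1)-1,\ u_2\big),\\
\mathbf f(x,u)&:=(1-\chi_\Gamma(x))\,\phi(\theta(x))+\chi_\Gamma(x)\,W(x,u),\\
h(x)&:=d_\infty(x,K\cup Z)-\tfrac18.
\end{aligned}$$

The first term of $\mathbf f$ is zero where $\chi_\Gamma=1$, and is well defined elsewhere by (3). The system is control-affine and $O(m)$-Lipschitz.

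The solution of (4) gives an extension $g:K\cup Z\to Z$ of $\phi$ whose first coordinate is at most $j-1$ on $T_j$. For $x\in S(1/8)$, (3) gives $g_1(\theta(x))\le\omega(x)-1$. Hence $W(x,u)=g(\theta(x))$ defines a control law. Its closed loop is $g\circ\theta$, which takes values in $Z\subseteq S(-1/8)$. So the pair belongs to $\mathcal P(k)$ with $k=O(m)$.

Conversely, let $f$ be the closed loop of any certificate. The connected set $f(K)$ lies in $S(0)$ and meets $Z$, so it stays in the $1/8$-neighborhood of $Z$ in the $\infty$-norm. Thus $\theta\circ f$ maps $K$ into $Z$. On $\partial K$ it equals $\theta\circ\phi\circ\theta$ and traces the same classes as $\phi$. On $T_j$, the point $f(x)$ is a convex combination of $0$ and $W(x,u(x))$, so its first coordinate is at most $j-1$.

The loops $\theta\circ f|_{T_j}$ therefore solve (4), and the last one has length at least $2^{m-1}-1$. Hence $2L_f\ge2^{m-1}-1$, and Proposition 1(i) applies with $\rho=k$. ∎

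Propositions 4 and 5 prove part 2 of Theorem 1.

### C. Moving obstacles in the input plane

For general dynamics, the unsafe inputs can move around one another as the state varies. We use this motion to encode a word problem.

Fix a finitely presented group $G=\langle a,b\mid\varrho_1,\dots,\varrho_l\rangle$ with unsolvable word problem. Such a group exists by the Novikov–Boone theorem and the two-generator embedding theorem [14, Ch. IV]. Let $F$ be the free group on $a,b$, and put $m=l+3$. Let $\mathcal M\le F\times F$ be generated by

$$\{\xi_1,\dots,\xi_{m-1}\}:=\{(a,a),(b,b),(\varrho_1,1),\dots,(\varrho_l,1)\}.$$

As observed by Mihailova [11],

$$(w,1)\in\mathcal M\iff w=1\text{ in }G.\tag{5}$$

Indeed, the two coordinates of each generator agree in $G$. Conversely, conjugation by diagonal elements produces every $(z\varrho_iz^{-1},1)$.

Let $\mathbb H$ be the closed lower half-plane. All polygons below have rational vertices and lie in $(-1,1)^2$. Choose polygonal figure-eights $Y_1,Y_2$ in disjoint disks in the interior of $\mathbb H$, with crossing points $c=(c_1,c_2)$. Identify $\pi_1(Y_1\times Y_2,c)$ with $F\times F$. Let $\tau$ be a triangular loop based at $0$ that otherwise lies above $\mathbb H$. We use seven point obstacles:

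- four fixed rational points, one inside each lobe of $Y_1$ and $Y_2$;
- two moving points $p=(p_1,p_2)\in Y_1\times Y_2$;
- one fixed rational point $t$ inside $\tau$.

The complements of the obstacles in $\mathbb H$ form a fiber bundle over $Y_1\times Y_2$ [15], with the constant section $0$. Hence $F\times F$ acts on the right, by monodromy, on the fundamental group $\Pi$ of the fiber over $c$. We use the standard description of this action.

**(T)** Suppose that $p:[0,1]^2\to Y_1\times Y_2$ is continuous and equals $c$ on the bottom and top sides. Suppose that $g:[0,1]^2\to\mathbb H$ is continuous, avoids the obstacles pointwise, and equals $0$ on the vertical sides. Then the class of the top loop of $g$ is the class of the bottom loop acted on by $\xi$, where $\xi$ is the class of $p$ along a vertical side.

The same description holds for the full plane with all seven obstacles, compatibly with the inclusion of $\mathbb H$.

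Let $\lambda$ be a concatenation of two polygonal loops in the fiber over $c$ in $\mathbb H$. The $i$th runs from $0$ to a small square enclosing only the obstacle $c_i$, goes around it, and returns along the same path. We also write $\lambda$ for its class in $\Pi$.

**Proposition 6.** *If $\lambda\cdot\xi=\lambda$, then $\xi=(1,1)$.*

*Proof.* Represent $\xi$ by a loop $p(s)$, and carry $\lambda$ along it to obtain based loops $\lambda^s$ that avoid the obstacles. Remove from the plane only the two fixed obstacles inside $Y_1$. The universal cover of this space is homeomorphic to a plane. Since $\lambda$ is null-homotopic in this space, the $\lambda^s$ lift to closed loops with a common base point.

The lift of $\lambda$ has nonzero winding number about exactly one lift $\tilde c$ of $c_1$. Lift $p_1(s)$ starting from $\tilde c$. The winding number of the lifted $\lambda^s$ about this moving point is constant. If $\lambda^1$ and $\lambda$ agree in $\Pi$, their lifts have the same winding numbers about all lifts of $c_1$. The lifted path must then end at $\tilde c$. Since $Y_1$ is a deformation retract of the twice-punctured plane, the first coordinate of $\xi$ is trivial. The same argument applies to the second. ∎

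Given $w\in F$, let $\lambda_w$ be a polygonal loop in $\mathbb H$ representing $\lambda\cdot(w,1)$. It is computable from $w$, since the generators of $F\times F$ act by fixed automorphisms of the free group $\Pi$.

Next, let the obstacles depend on the state $x\in K^+:=K\cup D_m$. For $j<m$, call $[3j-2,3j-1]\times[3,4]$ the $j$th *corridor*. On it, let $p(x)$ depend only on $x_1$ and trace a piecewise affine loop of class $\xi_j$. Elsewhere put $p(x)=c$. Denote the set of seven obstacles by $P(x)$.

The complement of the corridors in $K^+$ is path-connected, and the loops around the holes generate $\pi_1(K^+)$. Hence $p_*\pi_1(K^+)=\mathcal M$. Moreover, any path with both ends outside the corridors is mapped by $p$ to a loop whose class is in $\mathcal M$.

Finally, define a piecewise affine map $\phi_w:\partial K\to U$. It vanishes outside the segments $[3j-2,3j-1]\times\{5\}$ and $[3j-2,3j-1]\times\{6\}$. For $j<m$, it traces $\tau$ on both. For $j=m$, it traces $\tau$ on both left halves, $\lambda$ on the upper right half $I$, and $\lambda_w$ on the lower right half $J$.

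**Proposition 7.** *The map $\phi_w$ has a continuous extension $g:K\to\mathbb R^2$ with $g(x)\notin P(x)$ for all $x$ if and only if $w=1$ in $G$.*

*Proof.* Suppose that $g$ exists. By compactness, we can take it piecewise affine on a triangulation, with the same boundary values. Choose a non-horizontal line through $t$ that misses the images of all vertices, and consider its upward ray from $t$. The preimage of this ray is a compact one-dimensional manifold, with a distinguished side given by the direction in which $\tau$ crosses the ray. It has one endpoint on each $\partial D_j$, and $m$ endpoints on $\partial B$.

An arc of the preimage cannot join two holes. Its distinguished side would be on its right when it leaves the first hole, and on its left when it reaches the second. Thus $m$ disjoint arcs join the $m$ holes to $\partial B$, and cutting $K$ along them gives a disk.

On the boundary of this disk, outside $I$ and $J$, the map $g$ takes values in the closed upper half-plane. Compose $g$ with $(v_1,v_2)\mapsto(v_1,\min\{v_2,0\})$. These boundary values now lie on the horizontal axis, which contains no obstacle, and can be deformed to $0$. The segments $I$ and $J$ have opposite directions along the boundary of the disk. We may therefore regard them as the bottom and top sides in (T). This gives

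$$\lambda\cdot(w,1)=\lambda\cdot\xi\quad\text{for some }\xi\in\mathcal M.$$

By Proposition 6 and (5), $w=1$ in $G$.

Conversely, suppose that $(w,1)\in\mathcal M$. Define $g_0(x):=\phi_w(x_1,6)$ on the unit squares directly above the holes, and $g_0:=0$ elsewhere on $K$. This map avoids the obstacles. It has the required boundary values except on $J$, where it traces $\lambda$.

Choose a loop in the interior of $K^+$, based in $D_m$, whose image under $p$ has class $(w,1)$. Shrink $D_m$, drag it along this loop, and restore its size. By isotopy extension, this gives an isotopy $\Phi_s$ of $K^+$ that is fixed on $\partial K^+$, with $\Phi_0=\mathrm{id}$ and with $\Phi_1=\mathrm{id}$ on $\overline{D_m}$.

Apply the relative homotopy lifting property to the bundle with fibers $\mathbb R^2\setminus P(x)$. It gives a continuous family $g_s:K\to\mathbb R^2$, starting at $g_0$, such that

$$g_s(x)\notin P(\Phi_s(x))\ \text{ on }K,\qquad g_s=g_0\ \text{ on }\overline{\partial K\setminus J}.$$

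The second requirement is compatible with the first. Indeed, $\Phi_s$ fixes $\partial K^+$, and on $\partial D_m\setminus J$ the values of $g_0$ lie on $\tau$, which no obstacle ever meets.

The map $g_1\circ\Phi_1^{-1}$ on $K$ avoids $P(x)$ and equals $\phi_w$ on $\partial K\setminus J$. By (T), its restriction to $J$ is homotopic to $\lambda_w$ with fixed endpoints. Since $P$ is constant near $J$, a homotopy supported near $J$ gives the required extension. ∎

The two directions explain how the construction fits in the plane. The hole $D_m$ can be dragged along any loop, including one that crosses itself, so every element of $\mathcal M$ is realized. The obstacle $t$ forces the cuts that exclude all other solutions.

### D. Undecidability of certification

We now turn the extension problem into a control system with a known margin. Compute a rational $\eta>0$ such that, for all $x\in K$, the closed $\infty$-balls of radius $2\eta$ about the points of $P(x)$ are disjoint and lie in $U$. For $x\in\partial K$, require also that they miss $\phi_w(x)$. Define $E_w:=\max\{E',E''\}$ on $\mathbb R^2\times\mathbb R^2$, where

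$$\begin{aligned}
E'(x,u)&:=\min\big\{1-\chi_K(x),\ \max\{0,\,1-d_\infty(u,P(\theta(x)))/\eta\}\big\},\\
E''(x,u)&:=\min\big\{1-\chi_{\partial K}(x),\ \|u-\phi_w(\theta(x))\|_\infty/\eta\big\}.
\end{aligned}$$

Each minimum is taken to be zero where its first argument vanishes, and is well defined elsewhere by (3). The function $E_w$ is Lipschitz and piecewise affine, with rational data computable from $w$.

**Proposition 8.** *(i) For every $x$, some $u\in U$ satisfies $E_w(x,u)=0$.*

*(ii) If $w=1$ in $G$, then some control law satisfies $E_w(x,u(x))=0$ on $\mathbb R^2$.*

*(iii) If a control law satisfies $E_w(x,u(x))<1$ on $K$, then $w=1$ in $G$.*

*Proof.* (i) Take $u=\phi_w(\theta(x))$ if $\chi_{\partial K}(x)<1$, and a corner of $U$ otherwise.

(ii) Take $g$ from Proposition 7. Project its values onto $U$, and push them radially out of the open $\infty$-balls of radius $\eta$ about the obstacles. These operations are continuous and preserve the boundary values. Extend the result continuously to a map $g:\mathbb R^2\to U$. By (3), the law $g\circ\theta$ has the stated property.

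(iii) We have $u(x)\notin P(\theta(x))$ on $K$, and $\|u(x)-\phi_w(\theta(x))\|_\infty<\eta$ on $\partial K$. By compactness, both statements remain true with $\theta_s:=(1-s)\theta+s\,\mathrm{id}$ in place of $\theta$, for small $s>0$. The map $\theta_s$ is a homeomorphism preserving every cell. Thus $g:=u\circ\theta_s^{-1}$ avoids $P(x)$ and differs from $\phi_w$ by less than $\eta$ on $\partial K$.

Near $\partial K$, the $\infty$-distance from $g(x)$ to $P(x)$ exceeds $\eta$. Add a continuous correction that is supported there, has $\infty$-norm below $\eta$, and equals $\phi_w-g$ on $\partial K$. Proposition 7 then applies. ∎

Put $\rho:=3m+6$, and define

$$\mathbf f_w(x,u):=\big(u_1,\ 2\rho E_w(x,u)\big),\qquad h(x):=\|x\|_\infty-\rho.\tag{6}$$

By Proposition 8(i), every state has an input with $h(\mathbf f_w(x,u))\le-1$. The fixed function $h$ is therefore a valid CBF for every system in this family.

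**Proposition 9.** *It is undecidable whether a system (6) has a certificate, and whether it has a control law that renders $S(0)$ invariant. Moreover, no computable function bounds $N_2$ from above.*

*Proof.* Compute an integer $k_w\ge\rho+1$ that bounds the Lipschitz constants of $\mathbf f_w$ and $E_w$. If $w=1$ in $G$, then $(\mathbf f_w,h)\in\mathcal P(k_w)$ by Proposition 8(ii), and a certificate exists by Proposition 1(iii). Conversely, a certificate implies invariance, and invariance implies $E_w(x,u(x))\le1/2$ on $B$. Proposition 8(iii) then gives $w=1$ in $G$. This proves undecidability.

The last claim follows by a bounded-search argument of the kind used in geometry by Nabutovsky [16]. Suppose that $N_2\le\varphi$ for a computable function $\varphi$. Put

$$L:=2\rho\,\varphi(k_w),\qquad s:=\frac1{8k_w(1+L)}.$$

If $w=1$ in $G$, Proposition 1(i) gives a law with $E_w(x,u(x))\le1/2$ on $B$ whose closed loop is $L$-Lipschitz. By (6), its coordinate $u_1$ is $L$-Lipschitz.

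Extend $u_2|_B$ by nearest-point projection onto $B$, and let $\tilde u_2$ be its average over disks of radius $s$. As in Proposition 2, for $x\in B$ we have $\tilde u_2(x)=u_2(x')$ for some $x'\in B$ with $\|x-x'\|\le s$. Hence the law $(u_1,\tilde u_2)$ is $(L+2/s)$-Lipschitz and satisfies $E_w\le5/8$ on $B$.

From $w$ alone, we can thus compute a rational triangulation of $B$ so fine that the affine interpolant of any such law satisfies $E_w\le3/4$. The existence of a law that is affine on these triangles and satisfies $E_w\le3/4$ on $B$ is a first-order statement over the reals. It is decidable by Tarski's theorem. It holds if $w=1$ in $G$, and fails otherwise by Proposition 8(iii). This would solve the word problem of $G$, a contradiction. ∎

This completes the proof of Theorem 1.

**Remark 1.** Redesigning the CBF does not remove the lower bounds. Their proofs apply to any Lipschitz barrier whose zero sublevel set lies in $S(0)$ and contains the initial set $K$ (in Proposition 5) or $B$ (in Proposition 9).

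**Remark 2.** The superpolynomial costs come from requiring continuity. For any pair in $\mathcal P(k)$, take a $k^{-2}$-net of $S(0)$ and store at each sample an input with $h(\mathbf f(x,u))\le-1/k$. Applying the input of a nearest sample renders $S(0)$ invariant. This standard discontinuous construction uses $O(k^{3n_x})$ samples.

## V. A Linear Example

With two more states, the difficulty can be moved entirely into the barrier function. Consider the controllable system

$$y^+=\tfrac12z,\qquad z^+=u,\qquad (y,z)\in\mathbb R^2\times\mathbb R^2,\quad u\in[-1,1]^2.\tag{7}$$

**Proposition 10.** *For the fixed system (7), it is undecidable whether a valid piecewise affine CBF with rational data has a certificate. Among the CBFs of this kind that form a pair in $\mathcal P(k)$ with (7), the least certificate size has no computable bound in $k$.*

*Proof.* Take

$$h_w(y,z):=\max\{\|(y,z)\|_\infty-\rho,\ 2E_w(2y,z)-1\}.$$

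At a state with $h_w\le1$, any input with $E_w(z,u)=0$ gives $h_w(y^+,z^+)=-1$. Hence $h_w$ is a CBF by Proposition 8(i). Divide $h_w$ by a computable Lipschitz bound. If $w=1$ in $G$, Proposition 8(ii) places the resulting pair in $\mathcal P(k)$ for a computable $k$.

Since $E_w(0,\cdot)=0$, the set $\{0\}\times B$ lies in $S(0)$. Any certificate therefore gives an $L_f$-Lipschitz law $z\mapsto u(0,z)$ with $E_w\le1/2$ on $B$. Both claims follow as in Proposition 9. ∎

## VI. Conclusions

We have studied the deterministic test of [1] under the best continuous control law. For planar systems, the worst-case cost of certifying invariance is polynomial with one input, exponential in a power of $k$ with several affine inputs, and not computably bounded with two general inputs. In the last case, no algorithm can always decide whether the search for a certificate should be abandoned, even when the CBF is known to be valid. Storing one input per sample avoids these costs when discontinuous feedback is acceptable. We leave open the exact power of $k$ in the exponential regime, and whether its upper bound extends to a prescribed decay rate $\bar\alpha<1$.
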